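# Femto-Caching with Soft Cache Hits: Beating 1 − 1/e when Both Coverage and Acceptance Are Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft cache hit needs two things: the user must be in range of a cell, and she must accept a content stored there. We ask how these two uncertainties affect the difficulty of placing equal-size contents. We assume that each cell's coverage and each content's acceptance are drawn independently, once per request. Submodularity gives the approximation ratio $1-1/e$.

Suppose that coverage probabilities are at most $q$ and that substitutes are accepted with probability at most $u$. We show that $1-1/e$ can be beaten if and only if $q<1$ and $u<1$. If the requested contents themselves cannot be cached, the best ratio is $1-(q+u)/2+o(q+u)$ as $q,u\to0$. If they can, it stays bounded away from 1. When all coverage probabilities are equal, we determine the best ratio exactly, for every number of cells and unrestricted acceptance probabilities. The algorithms are randomized, and the impossibility results assume $\mathrm{NP}\ne\mathrm{RP}$.

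## I. Introduction

A small cell can store only a small part of a content catalogue. Sermpezis, Spyropoulos, Vigneri and Giannakas [1] combine two ways of making this storage go further. In *femto-caching* [2], a user can reach several caches. With *soft cache hits*, she may accept a related content in place of the one she requested. Their model makes both coverage and acceptance random. They prove a guarantee of $1/2$ for greedy placement and point out that general submodular methods [3] give $1-1/e$.

These guarantees ignore how random the system is. Yet randomness can make optimization easier. If each selected item succeeds independently with probability $z$, the optimal approximation ratio for coverage is [4], [5]

$$\gamma(z)=\frac{1-e^{-z}}{z},$$

which tends to 1 as $z\to0$.

Cached copies, however, do not succeed independently. A user who is out of range of a cell loses everything in that cell. A user who dislikes a video refuses every copy of it. The useful copies therefore form a random rectangle in the placement matrix. We ask: *does uncertainty still make placement easier, and how do the two kinds of uncertainty combine?*

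Let $q$ bound the coverage probabilities, and let $u$ bound the probabilities of accepting a substitute. Our contributions are as follows, with all hardness statements assuming $\mathrm{NP}\ne\mathrm{RP}$.

- *A reduction to single caches.* We show that a bound for one cache yields a linear bound for the whole network, which gradient ascent can then use (Sections III and IV).
- *A dichotomy.* A ratio above $1-1/e$ is achievable exactly when $q<1$ and $u<1$. For $q\ge1/2$, our ratio is within $u/2$ of the best possible (Section IV).
- *The losses add.* When requested contents cannot themselves be cached, we achieve at least $1-(q+u)/2$. This is optimal to first order. For independent copies the loss would be at most $qu/2$ (Section IV).
- *Uniform mobility.* When every coverage probability equals $q$, we find the exact approximation threshold for every $q$ and every number of cells (Section V).

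Section VI gives numerical values, Section VII discusses related work, and Section VIII concludes.

## II. Problem Setup

### A. Network and Caching Model

**Network and contents.** As in [1], there are $M$ small cells (SCs) and $K$ cacheable contents of equal size. User $i$ is in range of SC $j$ with probability $q_{ij}$. She requests content $k$ with probability $p^i_k$, and then finds content $n$ acceptable with probability $u^i_{kn}$.

For a request $r=(i,k)$, we write these parameters as $q_{rj}$, $p_r$ and $u_{rn}$, and we normalize $\sum_rp_r=1$. We drop $r$ when the request is fixed.

**Caches.** A placement is a matrix $X\in\{0,1\}^{K\times M}$ whose columns $X_j$ each have at most $C\ge1$ ones. Fractional placements form the polytope

$$\mathcal P=\Big\{x\in[0,1]^{K\times M}:\ \sum_nx_{nj}\le C\ \text{ for all } j\Big\}.$$

**Requests.** A request is *standard* if the requested content $k$ is cacheable, in which case $u_{rk}=1$. This is the setting of [1]. A request is *external* if $k$ lies outside the cacheable catalogue, so that only substitutes can serve it. This happens, for example, when an operator may cache only a partner's library.

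### B. Soft Cache Hits

**Definition 1.** For each request, let $A$ contain each SC $j$ with probability $q_{rj}$, and let $B$ contain each content $n$ with probability $u_{rn}$, all independently. A *hit* occurs if some SC in $A$ stores some content in $B$.

The hit probability is

$$h_r(x)=1-\mathbb E\prod_{j\in A}\prod_{n\in B}(1-x_{nj}).\tag{1}$$

**Optimization Problem 1.** Maximize $H(X)=\sum_rp_rh_r(X)$ over placements. We denote the optimum by $OPT$.

The objective is a coverage function, so it is monotone and submodular. Eq. (1) gives its multilinear extension. We use two results of [3] for monotone submodular functions under a matroid constraint. The ratio $1-1/e$ is achievable, and randomized pipage rounding turns any $x\in\mathcal P$ into a placement $X$ with $\mathbb EH(X)\ge H(x)$.

*Remark.* For $M=1$, Eq. (1) is the single-cache formula of [1]. For overlapping caches, [1] uses $1-\prod_{n,j}(1-q_ju_nX_{nj})$, which draws coverage and acceptance afresh for each copy. Our results concern Eq. (1).

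The difference can be large. Take one external request, $M\ge3$ SCs that are always in range, and $C=1$. Let one substitute have acceptance probability $2/M$, and let $M-1$ others have $1/M$. The product formula puts the first substitute in every SC, giving hit probability $2/M$ under Definition 1. Storing distinct substitutes gives at least $1-1/e$.

We study three classes of instances, with fixed parameters $q,u\in(0,1]$.

| Class | Coverage | Requests |
|---|---|---|
| $\mathsf{Std}(q,u)$ | $q_{ij}\le q$ | standard, with $u^i_{kn}\le u$ for $n\ne k$ |
| $\mathsf{Ext}(q,u)$ | $q_{ij}\le q$ | external, with $u^i_{kn}\le u$ |
| $\mathsf{Uni}(q,M)$ | $M$ SCs, all $q_{ij}=q$ | standard, with unrestricted substitutes |

The *threshold* $\tau$ of a class is the supremum of the constant ratios achievable in expectation in randomized polynomial time.

We repeatedly use the inequality

$$1-\prod_j(1-cz_j)\ \ge\ c\Big(1-\prod_j(1-z_j)\Big),\qquad c,z_j\in[0,1].\tag{2}$$

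It holds because the left side is concave in $c$.

## III. Single Cache: A Concave Bound

Let $q,u<1$. Consider one request and one cache that is in range and holds $y\in[0,1]^K$. The hit probability is

$$g(y)=1-\prod_n(1-u_ny_n).$$

Put $a=y_k$ for a standard request and $a=0$ for an external one. Let $b=1-a$ and $s=\sum_{n\ne k}u_ny_n$.

Let $\omega$ interpolate linearly between the points $(mu,\,1-(1-u)^m)$ for $m=0,\dots,K$, and let it be constant afterwards. Define

$$\hat g(y)=a+b\,\omega(s/b),$$

with $\hat g=1$ when $b=0$. Finally, set

$$\kappa(u)=\inf_{0\le b\le1,\ m\in\{1,2,\dots\}}\frac{1-be^{-bmu}}{1-b(1-u)^m}.$$

**Lemma 1.**

1. The function $\hat g$ is concave, takes values in $[0,1]$, and is at least $g$ on $\{0,1\}^K$. It has an efficiently computable supergradient with $0\le\partial_n\hat g\le u_n$.
2. $g\ge1-e^{-\hat g}$.
3. $g\ge\gamma(u)\hat g$ for external requests, and $g\ge\kappa(u)\hat g$ for standard requests.
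4. $g\ge2\big(1-e^{-\gamma(u)\hat g/2}\big)$.
5. $1-1/e<\kappa(u)\le\gamma(u)$, and $\kappa(u)\ge\frac56\gamma(u)$.

*Proof.* See Appendix A. ∎

By item 5, there is a unique $\bar u\in[u,1)$ with $\gamma(\bar u)=\kappa(u)$. The next definition isolates the property needed to pass to a network.

**Definition 2.** A number $\alpha\in(0,1]$ is *admissible* for $\mathsf{Std}(q,u)$ or $\mathsf{Ext}(q,u)$ if

$$1-q'g(y)\le(1-\alpha q')^{\hat g(y)}\tag{3}$$

for all $q'\in[0,q]$, all $y$, and all acceptance vectors allowed in that class.

Define

$$\alpha(q,v)=\frac{1-(1-q+qe^{-v})^{1/v}}{q}.$$

**Lemma 2.** The number $\alpha(q,u)$ is admissible for $\mathsf{Ext}(q,u)$, and $\alpha(q,\bar u)$ is admissible for $\mathsf{Std}(q,u)$. If $q\ge1/2$, then $(1-e^{-q\gamma(u)})/q$ is also admissible for $\mathsf{Std}(q,u)$.

*Proof.* As functions of $q'$, the left side of (3) is affine and the right side is concave. They agree at 0, so it suffices to check $q'=q$.

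For the first two claims, take $v=u$ and $v=\bar u$ respectively. We need

$$1-qg\le(1-q+qe^{-v})^{\hat g/v}.$$

If $\hat g\le v$, Jensen's inequality bounds the right side below by $1-q+qe^{-\hat g}$, and Lemma 1(2) applies. If $\hat g\ge v$, Bernoulli's inequality bounds it below by $1-q\gamma(v)\hat g$, and Lemma 1(3) applies.

For the last claim, $(1-e^{-qz})/q$ is nonincreasing in $q$ for every $z\ge0$. Lemma 1(4) therefore gives $1-qg\le e^{-q\gamma(u)\hat g}$, which is (3). ∎

## IV. Femto-Caching with Bounded Probabilities

### A. From the Network to Single Caches

An additional copy matters only if the request would otherwise miss. Conditioning on a miss makes the acceptance events dependent. If we also condition on $A$, they become independent again, and their probabilities do not increase. This allows us to use Section III inside the network.

For a request, a point $x\in\mathcal P$ and a set $A$ of SCs, define

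$$w_n=\prod_{j\in A}(1-x_{nj}),\qquad Q_A=\prod_n(1-u_n+u_nw_n),\qquad u_n^A=\frac{u_nw_n}{1-u_n+u_nw_n}.$$

When $Q_A>0$, we have $u^A_n\le u_n$, and $u^A_k=1$ for a standard request. Thus $u^A$ is allowed in the same class. Let $g_A$ and $\hat g_A$ be the functions of Section III for this acceptance vector.

Given $\alpha$, put $\lambda_j=-\ln(1-\alpha q_j)$ and

$$G_{nj}(x,A)=Q_A\,\lambda_j\,\partial_n\hat g_A(x_j).\tag{4}$$

Terms with $Q_A=0$ are taken to be zero.

**Lemma 3.** Let $\alpha$ be admissible. For every request in the class, every $x\in\mathcal P$ and every placement $X$,

$$\alpha\,h(X)\le h(x)+\big\langle\mathbb E_AG(x,A),\,X-x\big\rangle.$$

*Proof.* First fix $B$. Let

$$z_j=1-\prod_{n\in B}(1-x_{nj}),\qquad o_j=1-\prod_{n\in B}(1-X_{nj}),\qquad \Pi(B)=\prod_j(1-q_jz_j).$$

Then $o_j\in\{0,1\}$ and $h(x)=1-\mathbb E\Pi(B)$. Also $\Pi(B)>0$, since $q<1$.

Apply (2), and then bound the concave function $1-e^{-t}$ by its tangent at $t=-\ln\Pi(B)$:

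$$
\begin{aligned}
\alpha\Big(1-\prod_j(1-q_jo_j)\Big)&\le1-e^{-\sum_j\lambda_jo_j}\\
&\le1-\Pi(B)+\Pi(B)\sum_j\big[\lambda_jo_j+\ln(1-q_jz_j)\big].
\end{aligned}\tag{5}
$$

Next we reverse the order of conditioning. Since $\Pi(B)=\mathbb E_A\prod_{n\in B}w_n$, every function $\xi$ satisfies

$$\mathbb E_B[\Pi(B)\xi(B)]=\mathbb E_A\big[Q_A\,\mathbb E^A\xi(B)\big].$$

Under $\mathbb E^A$, the set $B$ contains each $n$ independently with probability $u^A_n$. In particular, $\mathbb E^Ao_j=g_A(X_j)$ and $\mathbb E^Az_j=g_A(x_j)$.

Averaging (5) and applying Jensen's inequality to the logarithm gives

$$\alpha h(X)\le h(x)+\mathbb E_A\Big[Q_A\sum_j\Big(\lambda_jg_A(X_j)+\ln\big(1-q_jg_A(x_j)\big)\Big)\Big].$$

By (3), the logarithm is at most $-\lambda_j\hat g_A(x_j)$. By Lemma 1(1),

$$g_A(X_j)-\hat g_A(x_j)\le\hat g_A(X_j)-\hat g_A(x_j)\le\langle\partial\hat g_A(x_j),X_j-x_j\rangle.$$

Substituting these two bounds proves the lemma. ∎

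### B. Placement Algorithm

The field $\mathbb E_AG$ need not be a gradient. This causes no difficulty, because online gradient ascent [6] works with arbitrary vectors.

Let $\mathcal Q\subseteq[0,1]^D$ be closed and convex, and let $G^1,\dots,G^T\in[0,\Lambda]^D$. Starting from $x^1\in\mathcal Q$, let $x^{t+1}$ be the Euclidean projection of $x^t+G^t/(\Lambda\sqrt T)$ onto $\mathcal Q$. Telescoping $\|x^t-x^*\|^2$ gives

$$\frac1T\sum_{t=1}^T\langle G^t,x^*-x^t\rangle\le\frac{D\Lambda}{\sqrt T}\qquad\text{for all }x^*\in\mathcal Q.\tag{6}$$

> **Algorithm 1.** *Input:* an instance, an admissible $\alpha$, and $\varepsilon>0$.
>
> 1. Set $\Lambda=\frac1{1-q}\max_{n,j}\sum_rp_rq_{rj}u_{rn}$. If $\Lambda=0$, return any placement.
> 2. Set $T=\lceil(KM/((1-q)\varepsilon))^2\rceil$ and $x^1=0$.
> 3. For $t=1,\dots,T$, sample $A_r$ for each request and form $G^t=\sum_rp_rG_r(x^t,A_r)$ using (4). Project $x^t+G^t/(\Lambda\sqrt T)$ onto $\mathcal P$ to obtain $x^{t+1}$.
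> 4. Pick $t\le T$ uniformly at random and return the pipage rounding of $x^t$.

**Theorem 1.** Fix $q,u\in(0,1)$. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns a placement with $\mathbb EH(X)\ge(\alpha-\varepsilon)OPT$, where we may take:

1. $\alpha=\alpha(q,u)\ge\gamma(q)\gamma(u)\ge1-\frac{q+u}2$ on $\mathsf{Ext}(q,u)$;
2. $\alpha=\alpha(q,\bar u)\ge\frac56\gamma(q)\gamma(u)$ on $\mathsf{Std}(q,u)$;
3. $\alpha=(1-e^{-q\gamma(u)})/q\ge\gamma(q)-\frac u2$ on $\mathsf{Std}(q,u)$, if $q\ge\frac12$.

Both $\alpha(q,u)$ and $\alpha(q,\bar u)$ are strictly larger than $1-1/e$.

*Proof.* We have $\lambda_j\le q_j/(1-q)$ and $Q_A\le1$. Lemma 1(1) then gives $0\le G^t_{nj}\le\Lambda$. Storing a single copy is feasible, so $\Lambda\le OPT/(1-q)$.

Let $X^*$ be optimal. Summing Lemma 3 over requests with weights $p_r$ gives

$$\alpha\,OPT\le\mathbb EH(x^t)+\mathbb E\langle G^t,X^*-x^t\rangle.$$

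By (6), the average over $t$ of the last term is at most $\varepsilon\,OPT$. Rounding loses nothing in expectation, and Lemma 2 supplies the three values of $\alpha$.

The stated estimates follow from Lemma 1(5), from $\gamma(z)\ge1-z/2$, and from

$$\alpha(q,v)\ge\frac{1-e^{-q\gamma(v)}}q\ge\gamma(q)\gamma(v).$$

Finally, for $q,v\in(0,1)$, strict convexity of $z^{1/v}$ gives $(1-q+qe^{-v})^{1/v}<1-q+q/e$. Hence $\alpha(q,v)>1-1/e$. ∎

### C. Hardness

To make both uncertainties cause a loss in the same instance, we use one hard hypergraph twice. One copy describes coverage, and the other describes content relations.

Call a hypergraph on $V$ *$d$-balanced* if every edge has $d$ vertices and a uniformly random edge contains each vertex with probability $d/|V|$. Repeated edges are allowed.

**Lemma 4.** For every $\delta\in(0,1)$ there is an integer $d\ge2$ for which it is NP-hard to distinguish the following two kinds of $d$-balanced hypergraphs.

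- **Yes:** $V$ splits into $d$ colour classes of equal size, each meeting every edge exactly once.
- **No:** Let $S\subseteq V$ be any random set, and let $J$ be an independent uniformly random edge. Put $Z=|S\cap J|$ and $\mu=\mathbb EZ=d\,\mathbb E|S|/|V|$. Then

$$\mathbb E(1-z)^Z\ge e^{-z\mu}-\delta\sqrt\mu\qquad\text{for all }z\in[0,1],\tag{7}$$

$$\mathbb E\binom Z2\ge\frac{\mu^2}2-\delta\qquad\text{if }\mu\le1.\tag{8}$$

Here $0^0=1$. The lemma adapts constructions of [7]–[9], and Appendix B proves it.

**Theorem 2.** Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $\tau(q,u)$ be the threshold of either $\mathsf{Std}(q,u)$ or $\mathsf{Ext}(q,u)$.

1. $\tau(q,u)\le\gamma(\max\{q,u\})$ for all $q,u\in(0,1]$.
2. $\tau(q,u)\le1-\frac{q+u}2+o(q+u)$ as $q,u\to0$.
3. There is an absolute constant $c>0$ such that $\tau_{\mathsf{Std}}(q,u)\le1-c$ for all $q,u\in(0,1]$.

*Proof.* See Appendix C. ∎

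Theorems 1 and 2 together answer our question.

**Corollary 1.** Assume $\mathrm{NP}\ne\mathrm{RP}$. For both classes, $\tau(q,u)>1-1/e$ if and only if $q<1$ and $u<1$. Moreover,

$$\tau_{\mathsf{Ext}}(q,u)=1-\frac{q+u}2+o(q+u)\qquad\text{as }q,u\to0,$$

$$\gamma(q)-\frac u2\le\tau_{\mathsf{Std}}(q,u)\le\gamma(q)\qquad\text{for }q\ge\tfrac12.$$

For comparison, consider the product formula of [1] with external requests. The concave function $1-\exp(-\sum_{n,j}q_ju_nx_{nj})$ bounds it below. By (2), this function is within a factor $\gamma(qu)$ of it at integer points. That formula can therefore be optimized with loss at most $qu/2$. The dependence between copies changes the order of the loss.

## V. Femto-Caching with Uniform Mobility

In [1], the case $q_{ij}=q$ models an operator that cannot predict where users will be. Here symmetry helps even when acceptance is deterministic.

**Theorem 3.** For $M\ge1$ and $q\in(0,1]$, let

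$$\rho(q,M)=\min_{m\in\{1,\dots,M\}}\frac{1-(1-q+qe^{-m/M})^M}{1-(1-q)^m}.$$

For every $\varepsilon>0$, the class $\mathsf{Uni}(q,M)$ has a randomized polynomial-time $(\rho-\varepsilon)$-approximation. It has no $(\rho+\varepsilon)$-approximation of this kind unless $\mathrm{NP}=\mathrm{RP}$.

*Proof.* See Appendix D. ∎

The threshold equals $1-1/e$ when $M=1$ or $q=1$, and it tends to $1-1/e$ as $q\to0$ with $M$ fixed. Between these extremes it can approach 1. Indeed, the numerator is $\mathbb E[1-e^{-|A|m/M}]$, so concavity and (2) give

$$\rho\ge\gamma(q)\,\mathbb E\min\{1,|A|/(qM)\}.$$

This tends to 1 when $q\to0$ and $qM\to\infty$.

## VI. Numerical Values of the Guarantees

The table evaluates the explicit bounds in Theorems 1 and 2(1). The general submodular guarantee is $0.632$.

| $(q,u)$ | Achievable on $\mathsf{Ext}$ | Achievable on $\mathsf{Std}$ | Upper bound for both |
|---|---|---|---|
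| $(0.05,\,0.05)$ | 0.953 | 0.792 | 0.976 |
| $(0.1,\,0.1)$ | 0.911 | 0.754 | 0.952 |
| $(0.5,\,0.1)$ | 0.771 | 0.757 | 0.787 |

The simulations of [1] use 20 SCs, of which a user reaches three on average. Uniform mobility with these parameters has threshold $\rho(0.15,20)\approx0.876$. For a denser network, $\rho(0.1,100)\approx0.944$.

## VII. Related Work

**Caching with related contents.** For hard hits, [2] obtains $1-(1-1/\Delta)^\Delta$ when each user reaches at most $\Delta$ helpers. Soft hits in femto-caching are studied in [1] and its journal version [10]. Later work treats joint caching and recommendation [11] and similarity caching [12]. We know of no earlier constant ratio above $1-1/e$ for Optimization Problem 1 on our three classes.

**Coverage beyond $1-1/e$.** The closest results are those of Dudycz et al. [4] and Barman, Fawzi and Fermé [5]. They give the tight ratio $\gamma(z)$ for one layer of independent failures, and Theorem 2(1) is a caching version of that hardness result. Their objectives depend on how many selected items cover an element. Eq. (1) also depends on which items share a row or a column. Curvature guarantees [13] give no uniform improvement here, since the curvature can be arbitrarily close to 1.

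**Techniques.** Si Salem et al. [14] combine concave relaxations, online gradient methods and rounding. Their improvement over $1-1/e$ requires each term to involve a bounded number of variables. Ascent along a modified gradient field is used in [15] to obtain $1-1/e$. The colour-permutation argument in Lemma 4 comes from Feige et al. [8], and Khot et al. [9] use it for welfare maximization. The steps specific to this paper are the change of conditioning in Lemma 3, the single-cache inequalities it requires, and the product instance in Theorem 2(2).

## VIII. Conclusions

Under upper bounds on the probabilities, soft-hit placement admits a ratio above $1-1/e$ exactly when both coverage and acceptance are uncertain, assuming $\mathrm{NP}\ne\mathrm{RP}$. For external requests, the two losses add to first order. Under uniform mobility, the threshold has an explicit formula. We have not determined the exact thresholds of $\mathsf{Std}(q,u)$ and $\mathsf{Ext}(q,u)$ at fixed $q,u\in(0,1)$.

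## References

[1] P. Sermpezis, T. Spyropoulos, L. Vigneri, T. Giannakas, "Femto-caching with soft cache hits: Improving performance through recommendation and delivery of related content," arXiv:1702.04943.

[2] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," arXiv:1109.4179.

[3] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[4] S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat, "Tight approximation for proportional approval voting," *IJCAI*, 2020.

[5] S. Barman, O. Fawzi, P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970.

[6] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

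[8] U. Feige, M. Halldórsson, G. Kortsarz, A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32.

[9] S. Khot, R. Lipton, E. Markakis, A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, 2008.

[10] P. Sermpezis, T. Giannakas, T. Spyropoulos, L. Vigneri, "Soft cache hits: Improving performance through recommendation and delivery of related content," *IEEE JSAC*, 2018.

[11] M. Costantini, T. Spyropoulos, T. Giannakas, P. Sermpezis, "Approximation guarantees for the joint optimization of caching and recommendation," *IEEE ICC*, 2020.

[12] M. Garetto, E. Leonardi, G. Neglia, "Similarity caching: Theory and algorithms," arXiv:1912.03888.

[13] M. Sviridenko, J. Vondrák, J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, 2017.

[14] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis, "Online submodular maximization via online convex optimization," arXiv:2309.04339.

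[15] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," *ICML*, 2022.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

## Appendix A: Proof of Lemma 1

**Item 1.** The function $\omega$ is concave. Hence $\hat g$ is the minimum of the affine functions

$$1-(1-u)^m(b+bmu-s)\quad(0\le m<K)\qquad\text{and}\qquad1-b(1-u)^K.$$

Their slopes in $a$ and in $s$ lie in $[0,1]$, because $(1-u)^m(1+mu)\le1$. This gives concavity and the supergradient. The range follows from $0\le\omega\le1$.

Now let $y$ be integral. If $a=1$, then $g=\hat g=1$. Suppose $a=0$. Among numbers $z_n\in[0,u]$ with sum $s$, the product $\prod(1-z_n)$ is minimized when all but at most one lie in $\{0,u\}$. This is because moving two numbers apart with their sum fixed decreases the product. The minimum is $1-\omega(s)$, so $g\le\hat g$.

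Items 2–4 are immediate when $b=0$. Otherwise put $t=s/b$, so that

$$g\ge1-be^{-bt}.\tag{9}$$

**Item 2.** We have $b\le e^{-a}$. The affine function with $m=0$ shows that $\hat g\le a+s$. Thus $g\ge1-e^{-a-s}\ge1-e^{-\hat g}$.

**Item 3.** We first note that

$$1-e^{-t}\ge\gamma(u)\,\omega(t).\tag{10}$$

At $t=mu$, this is (2) with $c=\gamma(u)$. It extends between breakpoints by concavity of the left side, and beyond the last breakpoint by monotonicity. This proves the external case.

The same extension argument gives $1-be^{-bt}\ge\kappa(u)(a+b\,\omega(t))$. At the breakpoints with $m\ge1$ this is the definition of $\kappa$, and at $t=0$ it follows from $\kappa\le1$.

**Item 4.** Put $\sigma=b(1-e^{-t})$ and $z=a+\sigma\le1$. By (10), $z\ge\gamma(u)\hat g$.

Convexity gives $\sinh(at/2)\le a\sinh(t/2)$, which is equivalent to $e^{at}-1\le a(e^t-1)e^{-bt/2}$. Using (9) and $\sigma\le bt$, we obtain

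$$z-g\le be^{-t}(e^{at}-1)\le a\sigma e^{-\sigma/2}.$$

Write $\sigma=\theta z$ with $\theta\in[0,1]$. We claim that

$$4\theta(1-\theta)e^{-\theta z/2}\le1-z/6.$$

The left side is convex in $z$, so it suffices to check $z=0$ and $z=1$. The first case is clear. In the second,

$$4\theta(1-\theta)e^{-\theta/2}\le e^{-(2\theta-1)^2-\theta/2}\le e^{-15/64}<\tfrac56.$$

Consequently $g\ge z-z^2/4+z^3/24\ge2(1-e^{-z/2})$, which proves the item.

**Item 5.** Taking $b=m=1$ gives $\kappa(u)\le\gamma(u)$.

For the first lower bound, put $c=(1-e^{-bu})/u\le1$ and $W=1-(1-u)^m\le1$. By (2), the ratio defining $\kappa$ is at least

$$\frac{a+bcW}{a+bW}\ge a+bc.$$

For $b>0$ and $u<1$, we have $c>1-e^{-b}$. Hence $a+bc>1-be^{-b}\ge1-1/e$. At $b=0$ the value is 1. By continuity, the minimum of $a+bc$ on $[0,1]$ exceeds $1-1/e$.

By (10), the second lower bound will follow if

$$F(b,t)=1-be^{-bt}-\tfrac56(1-be^{-t})\ge0\qquad\text{for }b\in[0,1],\ t\ge0.$$

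This holds when $b\in\{0,1\}$ or $t=0$. It also holds for $t\ge3$, since $be^{-bt}\le1/(et)$. A negative minimum would therefore occur at an interior critical point, where

$$be^{-bt}=\tfrac56e^{-t}=(1-bt)e^{-bt}.$$

These equations give $bt=a$ and $F=\frac16-a(1-a)e^{-a}$. But

$$a(1-a)e^{-a}\le\tfrac14e^{-(2a-1)^2-a}\le\tfrac14e^{-7/16}<\tfrac16,$$

a contradiction. ∎

## Appendix B: Proof of Lemma 4

By [8], there is an $\epsilon_0>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

Consider the following game on such a graph. One prover receives a random edge and assigns distinct colours to its endpoints. The other receives a random endpoint of that edge and colours it. They win if they agree on that endpoint. In the No case, their winning probability is at most $1-\epsilon_0/2$.

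The parallel repetition theorem [16] says that the winning probability then decreases exponentially with the number $\ell$ of parallel copies. Choose a constant $\ell$ that makes it at most $\eta=(\delta/2)^6$. The questions are now tuples $\mathbf e$ of edges and $\mathbf v$ of endpoints. Each $\mathbf e$ has $d=6^\ell$ possible answers $f$.

**Construction.** Let $V$ consist of all pairs $(\mathbf e,f)$. To generate a hyperedge, choose $\mathbf v$ uniformly. Independently for each $c\in\{1,2,3\}^\ell$, choose a uniform tuple $\mathbf e_c$ incident to $\mathbf v$. Set

$$J=\bigcup_cJ_c,\qquad J_c=\{(\mathbf e_c,f):f|_{\mathbf v}=c\}.$$

There are polynomially many equally likely outcomes, and we list one hyperedge for each. The sets $J_c$ are disjoint and have size $2^\ell$, so $|J|=d$. A vertex $(\mathbf e,f)$ belongs to $J$ with the probability that the first prover is asked $\mathbf e$, which is $d/|V|$.

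**Yes case.** Fix a proper colouring of the graph. Permuting its colours separately in each coordinate gives $d$ winning strategies. Each pair $(\mathbf e,f)$ is used by exactly one of them, so they split $V$ into $d$ equal classes.

A strategy that answers $c$ to $\mathbf v$ has a vertex in $J_c$. Thus each of the $d$ classes meets $J$, necessarily exactly once.

**No case.** First let $S$ be fixed. Given $\mathbf v$, the variables $Z_c=|S\cap J_c|$ are independent. Put

$$\pi=\max_c\Pr[Z_c>0\mid\mathbf v],\qquad Y=e^{-z\mathbb E[Z\mid\mathbf v]}.$$

The number $\theta_c=1-\mathbb E[(1-z)^{Z_c}\mid\mathbf v]$ is at most $\pi$, and also at most $z\mathbb E[Z_c\mid\mathbf v]$. For $\pi<1$, it follows that

$$\mathbb E[(1-z)^Z\mid\mathbf v]=\prod_c(1-\theta_c)\ge e^{-\sum_c\theta_c/(1-\pi)}\ge Y^{1/(1-\pi)}\ge Y-\pi.$$

The last step is Bernoulli's inequality when $Y\ge\pi$, and is trivial otherwise. The resulting bound also holds for $\pi=1$. By Jensen's inequality,

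$$\mathbb E(1-z)^Z\ge e^{-z\mu}-\mathbb E\pi.$$

To bound $\mathbb E\pi$, let the second prover answer a $c$ attaining $\pi$. Let the first answer uniformly from $S_{\mathbf e}=\{f:(\mathbf e,f)\in S\}$, or arbitrarily if this set is empty. Let $\mathcal F$ be the event that $S_{\mathbf e}$ contains an answer agreeing with the second prover.

We have $\Pr[\mathcal F]=\mathbb E\pi$ and $\mathbb E|S_{\mathbf e}|=\mu$. The provers win with probability at least $\mathbb E[\mathbf 1_{\mathcal F}/|S_{\mathbf e}|]$. Cauchy–Schwarz therefore gives $(\mathbb E\pi)^2\le\eta\mu$, and so

$$\mathbb E(1-z)^Z\ge e^{-z\mu}-\sqrt{\eta\mu}.$$

The right side is convex in $\mu$. The inequality thus extends to random $S$, proving (7).

Finally, use $(1-z)^Z\le1-zZ+z^2\binom Z2$ with $z=\delta/2$, so that $\sqrt\eta=z^3$. For $\mu\le1$,

$$\mathbb E\binom Z2\ge\frac{e^{-z\mu}-1+z\mu-z^3}{z^2}\ge\frac{\mu^2}2-\frac z6-z,$$

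which proves (8). ∎

## Appendix C: Proof of Theorem 2

We start from a hypergraph given by Lemma 4. In each construction, a request involves a bounded number of SCs and contents, so $H$ can be evaluated exactly in polynomial time. A randomized algorithm that beats the ratio of the No value to the Yes value would therefore imply $\mathrm{NP}=\mathrm{RP}$.

**Making requests standard.** Replace each external content by $L$ new cacheable contents. They share its popularity equally, have the same substitutes, and are not substitutes for anything. At most $MC$ of them are cached, so the optimum changes by at most $MC/L$. A polynomial $L$ makes this negligible. It thus suffices to prove items 1 and 2 for external requests.

**Item 1.** Take one SC, in range with probability $q$, with contents $V$ and capacity $|V|/d$. A request is a uniformly random edge, whose contents are each accepted with probability $u$. In the Yes case, a colour class has value $qu$. In the No case, (7) gives $H\le q(1-e^{-u}+\delta)$. Letting $\delta\to0$ yields $\tau\le\gamma(u)$.

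Next take SCs $V$, capacity 1, and $d$ contents. Each edge is a user, who reaches each of its SCs with probability $q$. There are $d$ equally popular external contents. Each has its own single substitute, accepted with probability $u$.

In the Yes case, placing contents by colour gives $qu$. In the No case, let $S$ be the set of SCs holding a uniformly random content. Then $\mu\le1$, and (7) gives $H\le u(1-e^{-q}+\delta)$. Hence $\tau\le\gamma(q)$.

**Item 2.** Let the SCs and the contents each be a copy of $V$, and let $C=|V|/d$. A user is an edge $I$, and she reaches each SC in $I$ with probability $q$. She requests an external content indexed by an edge $J$, and accepts each content in $J$ with probability $u$. The edges $I$ and $J$ are uniform and independent.

In the Yes case, let each SC store the contents of its own colour. The stored copies form a perfect matching between $I$ and $J$. Thus

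$$H=1-(1-qu)^d\ge dqu(1-dqu).$$

In the No case, fix a placement with $|X|$ copies, and put $\mu=d|X|/|V|^2\le1$. Let $N$ count the copies of contents in $J$ stored at SCs in $I$. Among these copies, let $P$ count the pairs in the same SC, and let $P'$ count the pairs with the same content.

Every other set of at least two copies involves at least four SCs and contents in total. Inclusion–exclusion therefore gives

$$H=qu\,\mathbb E[N-uP-qP']+O_d\big(qu(q+u)^2\big).$$

Balance gives $\mathbb EN=d\mu$. Applying (8) to the contents of a uniformly random SC gives $\mathbb EP\ge d(\mu^2/2-\delta)$. Applying it to the SCs holding a uniformly random content gives the same bound for $\mathbb EP'$.

For $q+u\le1$, the function $\mu-(q+u)\mu^2/2$ is increasing on $[0,1]$. Hence

$$H\le dqu\Big[1-(q+u)\big(\tfrac12-\delta\big)+O_d\big((q+u)^2\big)\Big].$$

Divide by the Yes value and use $qu\le(q+u)^2$. Since $d$ depends only on $\delta$, we may let $q,u\to0$ and then $\delta\to0$. This proves the item.

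**Item 3.** Fix $\delta=1/4$, so that $d$ is an absolute constant. Put $t=1/(2d^2)$. Replace each vertex by a group of $L=\lceil t/u\rceil$ contents. There is one SC, in range with probability $q$, of capacity $L|V|/d$.

Create one user for each edge and each ordered pair $(v,v')$ of distinct vertices in it. She makes a standard request for a uniform member of group $v$. She accepts each member of group $v'$ with probability $t/L\le u$.

We may assume that the cache is full. Let $y_v$ be the cached fraction of group $v$, so that $\mathbb Ey_v=1/d$. Then

$$H/q=\mathbb E\Big[y_v+(1-y_v)\big(1-(1-t/L)^{Ly_{v'}}\big)\Big]=\frac{1+t}d-t\,\mathbb E[y_vy_{v'}]-\zeta,$$

where $0\le\zeta\le t^2/2$.

In the Yes case, storing the groups of one colour gives $H/q\ge(1+t)/d-t^2/2$.

In the No case, let $S$ contain each $v$ independently with probability $y_v$. Then $\mu=1$, and (8) gives

$$\mathbb E[y_vy_{v'}]=\frac{\mathbb E[Z(Z-1)]}{d(d-1)}\ge t.$$

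Thus $H/q\le(1+t)/d-t^2$. The ratio of the two bounds is an absolute constant below 1. ∎

## Appendix D: Proof of Theorem 3

Let $\varphi$ interpolate $1-(1-q)^m$ linearly over $m=0,\dots,M$, and let it be constant afterwards. Put

$$\psi(s)=1-(1-q+qe^{-s/M})^M=1-\mathbb Ee^{-|A|s/M}.$$

Both functions are concave and nondecreasing. The inequality $\psi\ge\rho\varphi$ holds at the breakpoints of $\varphi$, and hence for all $s\ge0$.

**Algorithm.** For $y\in[0,1]^K$ with $\sum_ny_n\le C$, write $y(B)=\sum_{n\in B}y_n$. Define the concave function

$$\Phi(y)=\sum_rp_r\,\mathbb E\,\varphi\big(M\,y(B_r)\big).$$

Given a placement $X$, set $y_n=\frac1M\sum_jX_{nj}$. At most $\min\{M,My(B)\}$ SCs hold a content of $B$, so $\Phi(y)\ge H(X)$. Therefore $\max\Phi\ge OPT$.

Conversely, given $y$, set $x_{nj}=y_n$ for every $j$. Since $\prod_{n\in B}(1-y_n)\le e^{-y(B)}$,

$$H(x)\ge\sum_rp_r\,\mathbb E\,\psi\big(M\,y(B_r)\big)\ge\rho\,\Phi(y).$$

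It remains to maximize $\Phi$. Sample the sets $B_r$, and let $\varphi'_+$ denote the right derivative. The vector with entries

$$M\sum_rp_ru_{rn}\,\varphi'_+\big(M\,y(B_r\cup\{n\})\big)$$

has a supergradient of $\Phi$ as its expectation. Its entries lie between 0 and $\Lambda=Mq\max_n\sum_rp_ru_{rn}\le M\cdot OPT$.

By (6), a uniformly random iterate among $\lceil(KM/\varepsilon)^2\rceil$ ascent steps satisfies $\mathbb E\Phi(y)\ge(1-\varepsilon)OPT$. Pipage rounding of the corresponding $x$ gives the stated ratio.

**Hardness.** Let $m$ attain the minimum in $\rho$. Take $M$ disjoint copies of the hypergraph from Lemma 4. Their vertices are the contents, and $C=m|V|/d$, where $V$ is the vertex set of one copy. An external request is a uniform edge of a uniform copy. It accepts exactly the contents of that edge.

In the Yes case, let SC $j$ store one colour class from each of the copies $j,\dots,j+m-1$, with indices taken modulo $M$. Exactly $m$ SCs can serve each request, so $H=\varphi(m)$.

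In the No case, fix a placement and condition on $A$. Let $S$ consist of the contents of the random copy that are stored in SCs of $A$. Then $\mu\le|A|m/M\le M$. Applying (7) with $z=1$ and averaging over $A$ gives

$$H\le\psi(m)+\delta\sqrt M=\rho\,\varphi(m)+\delta\sqrt M.$$

Choose $\delta$ sufficiently small and make the requests standard as in Appendix C. A $(\rho+\varepsilon)$-approximation would then distinguish the two cases. ∎
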